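# Minimax principles for lower semicontinuous functions with a sharp bound on the number of subgradients

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** — Let $I=\Phi+\psi$ be a function on a real Banach space $X$, with $\Phi$ locally Lipschitz and $\psi$ convex, proper and lower semicontinuous. Consider a finite minimax value over $k$-dimensional sets which lies above the boundary values. Under a Palais–Smale condition we show that it is attained at a point $u$ where a convex combination of $k+1$ approximate subgradients of $\Phi$ belongs to $-\partial\psi(u)$. The number $k+1$ does not depend on $X$ and cannot be lowered. For a mountain pass it equals two. If $X$ has an equivalent uniformly smooth norm, an asymptotic form of the result holds for every proper lower semicontinuous function. It concerns a relaxed minimax value and uses Fréchet subgradients at $k+1$ nearby points. We also treat even functions and a variational inequality with point loads.

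## INTRODUCTION

This paper is concerned with the first order conditions that minimax methods yield for functions which are not differentiable, and possibly not continuous. Let $X$ be a real Banach space, $I:X\to(-\infty,+\infty]$, and

$$c=\inf_{f\in\Gamma}\ \sup_{t\in Q} I(f(t)),$$

where $\Gamma$ consists of the continuous mappings of a $k$-dimensional compact set $Q$ with prescribed boundary values. The Mountain Pass Theorem [3] corresponds to $k=1$. Szulkin [25] considered $I=\Phi+\psi$ with $\Phi\in C^1$ and $\psi$ convex, proper and lower semicontinuous (l.s.c.). Under the usual geometric hypotheses and a Palais–Smale condition he found a point at level $c$ with $-\Phi'(u)\in\partial\psi(u)$.

His theorems have been extended in two main ways. Motreanu and Panagiotopoulos [20], following Chang [5], let $\Phi$ be locally Lipschitz and replaced $\Phi'(u)$ by Clarke's gradient $\partial_C\Phi(u)$. For recent work on these classes see [2] [23]. The set $\partial_C\Phi(u)$ is the weak\* closed convex hull of Ioffe's approximate subdifferential $\partial_a\Phi(u)$ [13], and it can be much larger. For $\Phi(u)=-\|u\|_\infty$, for instance, the smaller set consists of signed Dirac masses, while the larger one may contain diffuse measures.

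The second extension is the theory of the weak slope [6] [7] [14], with the convex-valued subdifferential of [4]. It reaches a general l.s.c. function through the epigraph; see [11] [22] [24] for related constructions on graphs. An additional hypothesis is then needed to exclude critical points of the epigraph which lie above the graph.

We prove two results. The first is that $k+1$ elements of $\partial_a\Phi(u)$ suffice. Let $X$ be arbitrary, $\Phi$ locally Lipschitz and $\psi$ convex, proper and l.s.c. Assume the geometric hypotheses of [25, Theorem 3.2, 3.4 or 3.5] and a Palais–Smale condition, which is implied by that of [20]. Then there is a point $u$ with $I(u)=c$ and

$$0\in\lambda_0\,\partial_a\Phi(u)+\dots+\lambda_k\,\partial_a\Phi(u)+\partial\psi(u),\qquad \lambda_i\ge0,\quad \sum\lambda_i=1 .$$

The multiplicity theorem for even functions [25, Theorem 4.4] is sharpened in the same way. For $\Phi\in C^1$ we recover these four theorems of Szulkin. By comparison, [20] and Carathéodory's theorem give $n+1$ terms if $X=\mathbb R^n$, and no finite number if $\dim X=\infty$.

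The second result removes all structural assumptions on $I$. Let $X$ have an equivalent uniformly smooth norm, as Hilbert spaces and the spaces $W^{m,p}$, $1<p<\infty$, do. Let $I$ be any proper l.s.c. function. We use a relaxed minimax value, which is assumed to be finite and above the boundary values. At this level we find $k+1$ arbitrarily close points, and Fréchet subgradients at these points, with a convex combination of arbitrarily small norm. An ordinary Palais–Smale sequence need not exist in this generality. In neither result can $k+1$ be replaced by $k$.

The closest earlier work known to us is the following. Lewis and Pang [17] locate mountain passes by means of nearest pairs of points in two components of a sublevel set. The normals at such a pair are opposite, and we regard the case $k=1$, $X=\mathbb R^n$, $\psi=0$ of our first result as implicit in their argument. In the Morse theory of minima of finitely many smooth functions [1] [12], at most $k+1$ functions are active at a nondegenerate critical point of index $k$. That the dimension of a minimax class bounds the Morse index is familiar from [16]. We need no nondegeneracy, no piecewise smooth structure and no restriction on $\dim X$. Vanishing of the weak slope is a different kind of conclusion: it does not imply ours, and we do not assert it.

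The proofs regularize $I$ by inf-convolution, a classical device (compare the discussion of Lasry's regularization in [25]). The strength of the regularization is treated as an extra variable, in the spirit of Jeanjean [15]. The main point is that the regularized function decreases as soon as one of its nearly active majorants does. On a $k$-dimensional set these majorants can be chosen so that at most $k+1$ of them are in use at any point. As in [25], the resulting deformation is combined with Ekeland's principle on a space of mappings.

Section 1 gives the definitions and the tools that we quote. The deformation is constructed in Section 2. Section 3 contains the two main results and the examples showing sharpness. Even functions are studied in Section 4, and Section 5 gives an application.

## 1. PRELIMINARIES

We write $B_\rho(u)$ for an open ball, $B_\rho=B_\rho(0)$, and

$$N_\rho(A)=\{u: d(u,A)\le\rho\},\qquad I_a=\{u:I(u)\le a\},\qquad \Delta_k=\Big\{\lambda\in[0,1]^{k+1}:\sum\lambda_i=1\Big\}.$$

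The symbol $\partial$ applied to a convex function denotes its subdifferential. If $I(x)<\infty$, the Fréchet subdifferential $\partial_FI(x)$ consists of all $\xi\in X^*$ with $I(x+h)\ge I(x)+\langle\xi,h\rangle-o(\|h\|)$.

The first main result concerns the following class.

**(H)** $I=\Phi+\psi$, where $\Phi:X\to\mathbb R$ is locally Lipschitz and $\psi$ is convex, proper and l.s.c. Moreover, sets $D\Phi(u)\subset X^*$ are given such that:

- (D1) $D\Phi$ is locally bounded and its graph is closed in the product of the norm and weak\* topologies;
- (D2) if $\chi$ is convex and Lipschitz and $u$ is a local minimum of $\Phi+\chi$, then $0\in D\Phi(u)+\partial\chi(u)$.

**1.1. EXAMPLES.** — a) If $\Phi\in C^1$, take $D\Phi(u)=\{\Phi'(u)\}$. This is the setting of [25].

b) For every locally Lipschitz $\Phi$ on every Banach space one may take $D\Phi=\partial_a\Phi$. Indeed, on locally Lipschitz functions $\partial_a$ satisfies (D1), contains $0$ at local minima, satisfies $\partial_a(\Phi_1+\Phi_2)\subset\partial_a\Phi_1+\partial_a\Phi_2$, and equals $\partial$ for convex functions [13]. If $X$ is reflexive, $\partial_a\Phi(u)$ is the limiting subdifferential, that is, the set of weak limits of sequences $\xi_n\in\partial_F\Phi(u_n)$ with $u_n\to u$ [19, §3.2.3].

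c) Let $\Phi=\min_{a\in T}\Phi_a$, where $T$ is compact, $\Phi_a\in C^1$, and $\Phi_a(u)$, $\Phi_a'(u)$ are continuous in $(a,u)$. Take $D\Phi(u)=\{\Phi_a'(u):\Phi_a(u)=\Phi(u)\}$. Then (D1) follows from compactness. Condition (D2) holds because a local minimum $u$ of $\Phi+\chi$ is a local minimum of $\Phi_a+\chi$ whenever $\Phi_a(u)=\Phi(u)$.

Assume (H) and let $\varepsilon\ge0$. A point $u$ with $\psi(u)<\infty$ is called *$\varepsilon$-critical of order $k$* if there are $\zeta_0,\dots,\zeta_k\in D\Phi(u)$ and $\lambda\in\Delta_k$ such that

$$\Big\langle\sum_{i=0}^k\lambda_i\zeta_i,\,v-u\Big\rangle+\psi(v)-\psi(u)\ge-\varepsilon\|v-u\|\qquad\forall v\in X. \tag{1}$$

For $\varepsilon=0$ we speak of a *critical point of order $k$*. The set of such points with $I(u)=c$ is denoted by $K^k_c$. Our compactness condition is:

**(PS)$_k$** If $I(u_n)$ converges in $\mathbb R$ and $u_n$ is $\varepsilon_n$-critical of order $k$, where $\varepsilon_n\to0$, then $(u_n)$ has a convergent subsequence.

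In Example 1.1 a) this is condition (PS) of [25]. In Example 1.1 b) it follows from the Palais–Smale condition of [20], since $\partial_a\Phi\subset\partial_C\Phi$.

**1.2. PROPOSITION.** — *Assume (H). If $(u_n)$ is as in (PS)$_k$, $I(u_n)\to c$ and $u_n\to u$, then $u\in K^k_c$. Hence $K^k_c$ is compact if (PS)$_k$ holds.*

*Proof.* — By lower semicontinuity $I(u)\le c$. By (D1), along a subnet the weights in (1) converge and the functionals converge weak\* to elements $\zeta_i\in D\Phi(u)$. Since $\psi(u_n)\to c-\Phi(u)$,

$$\Big\langle\sum\lambda_i\zeta_i,v-u\Big\rangle+\psi(v)-(c-\Phi(u))\ge0\qquad\forall v\in X.$$

Taking $v=u$ gives $I(u)\ge c$. Thus $I(u)=c$ and (1) holds with $\varepsilon=0$. □

Now let $I$ be any proper l.s.c. function. Suppose that sets $\partial_*I(x)\subset X^*$ are given, empty when $I(x)=\infty$. We shall need only the following property.

**(S)** If $\phi:X\to\mathbb R$ is convex and continuous, $x_0$ is a local minimum of $I+\phi$ with $I(x_0)<\infty$, and $\eta>0$, then there are $x,x'\in B_\eta(x_0)$, $\xi\in\partial_*I(x)$ and $\nu\in\partial\phi(x')$ with $|I(x)-I(x_0)|<\eta$ and $\|\xi+\nu\|<\eta$.

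By a theorem of Fabian ([10], [19, Theorem 2.33]), $\partial_FI$ has property (S) if $X$ is an Asplund space, in particular if $X$ is reflexive. Under (H) there is an exact version in every Banach space.

**1.3. LEMMA.** — *Assume (H). If $\phi$ is convex and continuous and $x$ is a local minimum of $I+\phi$ with $I(x)<\infty$, then $0\in D\Phi(x)+\partial\psi(x)+\partial\phi(x)$.*

*Proof.* — Put $\Psi=\psi+\phi$. Let $U$ be a closed ball around $x$ on which $\Phi$ is $L$-Lipschitz and on which $x$ minimizes $\Phi+\Psi$. The function

$$\chi(y)=\inf_{v\in U}\{\Psi(v)+L\|y-v\|\}$$

is finite, convex and Lipschitz. For $y\in U$ we have $\chi(y)\le\Psi(y)$ and $\Phi(y)+\chi(y)\ge\Phi(x)+\Psi(x)$. Hence $\chi(x)=\Psi(x)$, the point $x$ is a local minimum of $\Phi+\chi$, and $\partial\chi(x)\subset\partial\Psi(x)=\partial\psi(x)+\partial\phi(x)$. Now apply (D2). □

**1.4. DEFINITION.** — A *$(k,\delta)$-cluster at level $c$ with centre $z$* consists of points $x_0,\dots,x_k$, functionals $\xi_i\in\partial_*I(x_i)$ and weights $\lambda\in\Delta_k$ such that

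$$\|x_i-z\|\le\delta,\qquad I(x_i)\le c+\delta,\qquad \sum\lambda_iI(x_i)\ge c-\delta, \tag{2}$$

$$\sum\lambda_i\|\xi_i\|\,\|x_i-z\|\le\delta. \tag{3}$$

Its *resultant* is $\bar\xi=\sum\lambda_i\xi_i$.

Three further known results will be used. Here $\dim$ is the covering dimension.

**1.5. PROPOSITION.** — *i) (Ekeland [8].) Let $\Pi$ be proper, l.s.c. and bounded below on a complete metric space, and let $\Pi(y_0)\le\inf\Pi+\varepsilon^2$, $\varepsilon>0$. Then there is a $y$ with $\Pi(y)\le\Pi(y_0)$, $d(y,y_0)\le\varepsilon$ and $\Pi(y')\ge\Pi(y)-\varepsilon d(y,y')$ for all $y'$.*

*ii) (Michael [18].) Let $Q$ be a compact metric space. Let $Y(t)\subset X$, $t\in Q$, be nonempty sets such that $\{t:x\in Y(t)\}$ is open for every $x$. Then each continuous selection of $t\mapsto\overline{\operatorname{conv}}\,Y(t)$ on a closed, possibly empty, subset of $Q$ extends to a continuous selection on $Q$.*

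*iii) (See [9].) A compact metric space has dimension at most $k$ if and only if it has finite closed coverings of arbitrarily small mesh in which no point belongs to more than $k+1$ sets. This holds for compact subsets of $\mathbb R^k$, and it is inherited by closed subsets and by finite unions of closed sets.*

## 2. CONSTRUCTION OF DEFORMATIONS

The dimension enters only through the next lemma, an argument of nerve type.

**2.1. LEMMA.** — *Let $T$ be a compact subset of a Euclidean space with $\dim T\le k$, and let $W$ be a normed space. For $t\in T$ let $O_t$ be an open neighbourhood of $t$ in $T$ and $C_t$ a convex subset of $W$. Suppose that for all $t_0,\dots,t_k$, not necessarily distinct,*

$$O_{t_0}\cap\dots\cap O_{t_k}\ne\emptyset\ \Longrightarrow\ C_{t_0}\cap\dots\cap C_{t_k}\neq\emptyset. \tag{4}$$

*Then there is a continuous $w:T\to W$ such that for each $t'\in T$ some $t$ satisfies $t'\in O_t$ and $w(t')\in C_t$.*

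*Suppose in addition that $T=-T$, $0\notin T$, $O_{-t}=-O_t$ and $C_{-t}=\iota C_t$, where $\iota$ is a linear isometric involution of $W$. Then $w$ can be chosen so that $w(-t)=\iota w(t)$.*

*Proof.* — Take a finite closed covering $\mathcal F$ of $T$ in which no point lies in more than $k+1$ sets, and so fine that each $F\in\mathcal F$ is contained in some $O_{t(F)}$. By (4), for each $t$ there is a vector $w_t$ which belongs to $C_{t(F)}$ for all $F\ni t$.

Let $U_t$ be the complement of the union of those $F$ which do not contain $t$. It is an open neighbourhood of $t$. Take a partition of unity $(\pi_j)$ subordinate to a finite covering $(U_{t_j})$ and put $w=\sum\pi_jw_{t_j}$. If $t'\in F$ and $\pi_j(t')>0$, then $t_j\in F$. By convexity,

$$w(F)\subset C_{t(F)}\qquad\forall F\in\mathcal F. \tag{5}$$

This proves the first assertion.

In the symmetric case the quotient $T/\pm$ is a finite union of closed sets homeomorphic to subsets of $T$. Its dimension is therefore at most $k$. Each member of a sufficiently fine closed covering of $T/\pm$ lifts to two disjoint small closed sets $F$ and $-F$. So we may take $\mathcal F$ symmetric, with $t(-F)=-t(F)$. Then $t\mapsto\iota w(-t)$ also satisfies (5), and so does $\frac12(w(t)+\iota w(-t))$. □

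Let $E$ be a linear subspace of $X$. We call $\theta$ an *$E$-kernel* if it is the square of a norm on $X$, if

$$\tfrac12\|v\|^2\le\theta(v)\le\|v\|^2\qquad\forall v\in X,$$

and if there is a nondecreasing function $\omega$, with $\omega(t)=o(t)$ as $t\to0$, such that

$$\theta(v+h)+\theta(v-h)-2\theta(v)\le\omega(\|h\|)\qquad\text{for }\|v\|\le1,\ h\in E,\ \|h\|\le1 .$$

For such $v$, $h$ and any $\zeta\in\partial\theta(v)$ it follows that

$$\|\zeta\|\le2\|v\|,\qquad \theta(v+h)\le\theta(v)+\langle\zeta,h\rangle+\omega(\|h\|). \tag{6}$$

If the norm of $X$ is uniformly smooth, then $\|\cdot\|^2$ is an $X$-kernel. If $X$ is arbitrary and $\dim E<\infty$, choose a Euclidean norm $|\cdot|\ge\|\cdot\|$ on $E$ and put

$$\theta(v)=\inf_{e\in E}\{\|v-e\|^2+|e|^2\}. \tag{7}$$

This is the square of a quotient norm of $X\times E$, and it satisfies the two-sided bound. By the parallelogram law its second difference in a direction $h\in E$ is at most $2|h|^2$. Hence it is an $E$-kernel.

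For the rest of this section we fix:

- a proper l.s.c. function $I\ge0$ and sets $\partial_*I(x)$ with property (S);
- numbers $c\ge0$, $\ 0<\delta\le1$, $\ 0<r\le\delta/200$ and $M\ge8(c+1)/\delta^2$;
- a subspace $E$, an $E$-kernel $\theta$, and a norm $p$ on $E$ with $p\ge\kappa\|\cdot\|$ for some $\kappa>0$.

On $W=E\times\mathbb R$ we use the norm $P(h,\sigma)=\max\{p(h),6r|\sigma|\}$. Define

$$g(z,s)=\inf_{x\in X}\{I(x)+sM\theta(z-x)\},\qquad (z,s)\in X\times[1,3].$$

Then $g$ is finite and $0\le g(z,s)\le I(z)$. When $z$ stays in a bounded set, the infimum may be restricted to a bounded set of points $x$. Therefore $g$ is Lipschitz on bounded sets.

**2.2. LEMMA.** — *Every sufficiently small $\tau>0$ has the following property. If $y=(z,s)$, $|s-2|\le\frac12$ and $g(y)\le c+2r$, then there are $x\in X$, $\xi\in\partial_*I(x)$ and $b\ge0$ such that $\|\xi\|\le6M$,*

$$\|z-x\|<\delta,\qquad |I(x)+sb-g(y)|<r,\qquad \|\xi\|\,\|z-x\|<10b+r, \tag{8}$$

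*and*

$$g(z+h,s+\sigma)\le g(y)+\langle\xi,h\rangle+b\sigma+\tau/2\qquad\text{whenever }P(h,\sigma)\le\tau. \tag{9}$$

*Proof.* — If $P(h,\sigma)\le\tau$, then $\|h\|\le\tau/\kappa$ and $|\sigma|\le\tau/(6r)$. Hence for all sufficiently small $\tau<\min\{\kappa,r\}$,

$$2M|\sigma|\,\|h\|+3M\omega(\|h\|)\le\tau/4\qquad\text{whenever }P(h,\sigma)\le\tau. \tag{10}$$

Fix such a $\tau$. It does not depend on $y$.

Let $\eta>0$ be small. By Proposition 1.5 i) there is an $x_0$ with $I(x_0)+sM\theta(z-x_0)\le g(y)+\eta$ which minimizes

$$I+sM\theta(z-\cdot)+\eta\|\cdot-x_0\| .$$

Since $I\ge0$, we have $\|z-x_0\|^2\le2(c+1)/M\le\delta^2/4$. Property (S) gives $x,x'\in B_\eta(x_0)$, $\xi\in\partial_*I(x)$ and $\zeta\in\partial\theta(v)$, where $v=z-x'$, such that

$$|I(x)-I(x_0)|<\eta,\qquad \|\xi-sM\zeta\|\le2\eta .$$

For small $\eta$ both $\|z-x\|$ and $\|v\|$ are less than $\delta\le1$.

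Put $b=M\theta(v)$. As $\theta$ is Lipschitz on bounded sets, $I(x)+sb=g(y)+O(\eta)$. By (6), $\|\xi\|\le5M\|v\|+2\eta\le6M$, and

$$\|\xi\|\,\|z-x\|\le5M\|v\|^2+O(\eta)\le10b+O(\eta).$$

Finally, (6) gives, uniformly for $P(h,\sigma)\le\tau$,

$$\begin{aligned}g(z+h,s+\sigma)&\le I(x)+(s+\sigma)M\theta(v+h)+O(\eta)\\&\le I(x)+(s+\sigma)\big(b+M\langle\zeta,h\rangle+M\omega(\|h\|)\big)+O(\eta)\\&\le g(y)+\langle\xi,h\rangle+b\sigma+2M|\sigma|\,\|h\|+3M\omega(\|h\|)+O(\eta).\end{aligned}$$

In view of (10), both (8) and (9) hold if $\eta$ is small enough. □

**2.3. PROPOSITION.** — *Let $Q$ be a compact subset of a Euclidean space with $\dim Q\le k$. Let $f:Q\to X$ be continuous, with $d(f(t),I_{c+r})\le\sqrt{r/(2M)}$ for all $t$. Then at least one of the following holds.*

*i) There is a $(k,\delta)$-cluster at level $c$ whose centre has the form $f(t)+h$, with $t\in Q$, $h\in E$, $p(h)\le3r$, and whose resultant satisfies*

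$$\|\bar\xi\|\le6M,\qquad|\langle\bar\xi,e\rangle|\le2p(e)\quad\forall e\in E .$$

*ii) There is a continuous $h:Q\to E$ such that $h(t)=0$ whenever $I(f(t))\le c-\delta$, and*

$$p(h(t))\le3r,\qquad d\big(f(t)+h(t),I_{c-r/2}\big)\le\sqrt{2c/M}\qquad\forall t\in Q.$$

*Proof.* — Suppose that i) fails. Choose $\tau<r$ as in Lemma 2.2, with $n=3r/\tau$ an integer. Let $Q_0=\{t:I(f(t))\le c-\delta\}$. For $j=0,\dots,n$ we construct continuous mappings $w_j:Q\to W$, vanishing on $Q_0$, such that

$$P(w_j(t))\le j\tau,\qquad g\big((f(t),2)+w_j(t)\big)\le c+2r-j\tau\qquad\forall t\in Q. \tag{11}$$

By the hypothesis on $f$ we may take $w_0=0$. Suppose $w_j$ has been found, $j<n$, and write

$$y(t)=(z(t),s(t))=(f(t),2)+w_j(t),\qquad G(t)=g(y(t)),\qquad m=c+2r-j\tau .$$

Then $|s(t)-2|\le\frac12$. The set $T=\{t:G(t)\ge c-2r\}$ is compact. It does not meet $Q_0$, because $G(t)\le I(f(t))\le c-\delta$ there.

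For $t\in T$ let $x_t,\xi_t,b_t$ be given by Lemma 2.2 at $y(t)$, and put $\ell_t(h,\sigma)=\langle\xi_t,h\rangle+b_t\sigma$. The inequalities (8) are strict and $g$ is Lipschitz on bounded sets. Hence $t$ has an open neighbourhood $O_t$ in $T$ such that, for $t'\in O_t$, the triple $x_t,\xi_t,b_t$ satisfies (8) with $y=y(t')$, and

$$g(y(t')+w)\le G(t')+\ell_t(w)+\tau\qquad\text{whenever }P(w)\le\tau. \tag{12}$$

Define

$$C_t=\{w\in W: P(w)\le\tau,\ \ell_t(w)\le-2\tau\}.$$

We claim that (4) holds. If not, there are $t'\in O_{t_0}\cap\dots\cap O_{t_k}$ with $C_{t_0}\cap\dots\cap C_{t_k}=\emptyset$. The convex set $\{(\ell_{t_i}(w))_i:P(w)\le1\}\subset\mathbb R^{k+1}$ is then disjoint from $(-\infty,-2)^{k+1}$. Separating these two sets, we find $\lambda\in\Delta_k$ with $\sum\lambda_i\ell_{t_i}(w)\ge-2$ whenever $P(w)\le1$. Therefore

$$\Big|\Big\langle\sum\lambda_i\xi_{t_i},e\Big\rangle\Big|\le2p(e)\quad\forall e\in E,\qquad\sum\lambda_ib_{t_i}\le12r .$$

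Since $|G(t')-c|\le2r$, the inequalities (8) at $y(t')$ give $\|x_{t_i}-z(t')\|<\delta$ and

$$I(x_{t_i})<c+3r,\qquad\sum\lambda_iI(x_{t_i})>c-33r,\qquad\sum\lambda_i\|\xi_{t_i}\|\,\|x_{t_i}-z(t')\|<121r .$$

We have obtained a cluster as in i), with centre $z(t')$. This contradiction proves the claim.

Let $w:T\to W$ be given by Lemma 2.1. Note that $m-2\tau\ge c-r-\tau>c-2r$. Choose a continuous $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,c-2r]$ and to $1$ on $[m-2\tau,\infty)$. Put

$$w_{j+1}=w_j+\chi(G)\,w\ \text{ on }T,\qquad w_{j+1}=w_j\ \text{ elsewhere}.$$

This mapping is continuous, vanishes on $Q_0$, and satisfies $P(w_{j+1})\le(j+1)\tau$. On $T$, by (12), the new value of $g$ is at most $G-2\tau\chi(G)+\tau$. This does not exceed $m-\tau$, whether $G\ge m-2\tau$ or $G<m-2\tau$. Outside $T$ we have $G<c-2r<m-\tau$. So (11) holds for $j+1$.

Let $h$ be the first component of $w_n$. By (11), for each $t$ there is an $x$ with

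$$I(x)+M\theta(f(t)+h(t)-x)\le c-r/2 .$$

Since $I\ge0$, this gives ii). □

**2.4. COROLLARY.** — *Suppose in addition that $I$ is even, $\partial_*I(-x)=-\partial_*I(x)$, $Q=-Q$ and $f$ is odd. If $0\in Q$, suppose also that $I(0)\le c-\delta$. Then Proposition 2.3 holds with an odd mapping $h$ in ii).*

*Proof.* — Let $\iota(h,\sigma)=(-h,\sigma)$ and note that $g(-z,s)=g(z,s)$. Assume inductively that $w_j(-t)=\iota w_j(t)$. Then $G$ is even, $T=-T$ and $0\notin T$. Choose $x_t,\xi_t,b_t,O_t$ for one point of each pair $\pm t$, and use $-x_t,-\xi_t,b_t,-O_t$ for the other. Then $C_{-t}=\iota C_t$. The second part of Lemma 2.1 gives $w_{j+1}(-t)=\iota w_{j+1}(t)$. □

## 3. MOUNTAIN PASS AND LINKING THEOREMS

Let $B\subset X$. Let $\Gamma$ be a set of continuous mappings $f:Q_f\to X$, where each $Q_f$ is a nonempty compact subset of a Euclidean space with $\dim Q_f\le k$. We call $\Gamma$ a *$k$-dimensional family with boundary $B$* if, together with $f$, it contains every continuous mapping $Q_f\to X$ that agrees with $f$ on $f^{-1}(B)$.

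An *odd family* is defined in the same way, with symmetric sets $Q_f$ and odd mappings only. In this case we require $0\in B$ if some $Q_f$ contains $0$. Whenever an odd family is used, $I$ is assumed to be even. Under (H) this is taken to mean that $\Phi$ and $\psi$ are even and $D\Phi(-u)=-D\Phi(u)$.

Put $\Pi(f)=\sup_{Q_f}I\circ f$. The supremum over the empty set is $-\infty$.

**3.1. THEOREM.** — *Assume (H). Let $\Gamma$ be a $k$-dimensional family, or odd family, with boundary $B$. Suppose that $c=\inf_\Gamma\Pi$ is finite and $\sup_BI<c$. If $\varepsilon>0$, $f_0\in\Gamma$ and $\Pi(f_0)\le c+\varepsilon^2$, then there is a $30\varepsilon$-critical point $u$ of order $k$ with*

$$c\le I(u)\le c+\varepsilon^2,\qquad d\big(u,f_0(Q_{f_0})\big)\le\varepsilon .$$

*In particular, $K^k_c\neq\emptyset$ if (PS)$_k$ holds.*

*Proof.* — Write $Q=Q_{f_0}$. Let $\mathcal M\subset\Gamma$ be the set of continuous (respectively, odd continuous) mappings $Q\to X$ which agree with $f_0$ on $f_0^{-1}(B)$. It is complete in the uniform metric, and $\Pi$ is l.s.c. on it. By Proposition 1.5 i) there is an $f\in\mathcal M$ such that $\|f-f_0\|_\infty\le\varepsilon$, the number $\mu=\Pi(f)$ lies in $[c,c+\varepsilon^2]$, and

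$$\Pi(f')\ge\mu-\varepsilon\|f'-f\|_\infty\qquad\forall f'\in\mathcal M. \tag{13}$$

We shall find $u$ in the compact set $A=f(Q)$.

Since $I$ is l.s.c., it is bounded below on $N=N_d(A)$ for some $d>0$. After adding a constant we may assume $I\ge0$ on $N$. Let $J=I$ on $N$ and $J=+\infty$ elsewhere. At points where $J$ is finite, put $\partial_*J(x)=D\Phi(x)+\partial\psi(x)$ if $x$ is interior to $N$, and $\partial_*J(x)=X^*$ otherwise. By Lemma 1.3, $\partial_*J$ has property (S).

Let $V\subset X$ be a finite set, and let $0<\delta\le1$ satisfy $2\delta<d$ and $\sup_BI\le\mu-\delta$. We make the following choices, in this order.

- Put $r=\delta\min\{\varepsilon,1/200\}$. Let $H$ be the closed convex hull of $\pm(A\cup V)$, which is compact.
- Choose $0<\rho<r/(20\varepsilon)$ so that $\Phi$ oscillates by at most $r/4$ on each closed ball of radius $\rho$ centred in the compact set $A+H$.
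- Choose $M\ge8(\mu+1)/\delta^2$ with $\sqrt{2\mu/M}<\rho$.
- Choose a finite set $F$ with $V\subset F\subset A\cup V$ and $A\subset N_{\delta/(6M)}(F)$.

Let $E=\operatorname{span}F$ and let $\theta$ be the kernel (7). Let $q$ be the norm on $E$ whose unit ball is $\operatorname{conv}(\pm F)$, and put

$$p(h)=15\varepsilon\|h\|+\delta q(h).$$

Observe that

$$p(h)\le3r\ \Longrightarrow\ \|h\|\le r/(5\varepsilon)\le\delta,\quad q(h)\le1,\quad h\in H. \tag{14}$$

We apply Proposition 2.3, or Corollary 2.4, to $J$ and $f$ at the level $\mu$.

Suppose that alternative ii) holds. The sets

$$Y(t)=I_{\mu-r/2}\cap B_\rho\big(f(t)+h(t)\big)$$

are then nonempty. On the closed set $Q_0=\{t:I(f(t))\le\mu-\delta\}$, which contains $f_0^{-1}(B)$, we have $f(t)\in Y(t)$. By Proposition 1.5 ii) there is a continuous selection $f'$ of $\overline{\operatorname{conv}}\,Y$ which equals $f$ on $Q_0$. In the odd case $Y(-t)=-Y(t)$, and we replace $f'$ by its odd part. Thus $f'\in\mathcal M$.

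Let $\beta(t)$ be the infimum of $\Phi$ on $\overline B_\rho(f(t)+h(t))$. Then $\psi\le\mu-r/2-\beta(t)$ on $Y(t)$, and hence on its closed convex hull. By the choice of $\rho$, $\Pi(f')\le\mu-r/4$. On the other hand,

$$\varepsilon\|f'-f\|_\infty\le r/5+\varepsilon\rho<r/4 .$$

This contradicts (13).

So alternative i) holds. We obtain a $(k,\delta)$-cluster $(x_i,\xi_i,\lambda_i)$ at level $\mu$ with centre $z=a+h$, where $a\in A$ and $h$ satisfies (14). Choose $a'\in F$ with $\|a-a'\|\le\delta/(6M)$. For $v\in V$ the vector $v-a'-h$ lies in $E$ and $q(v-a'-h)\le3$. Therefore

$$|\langle\bar\xi,v-z\rangle|\le2p(v-a'-h)+6M\|a-a'\|\le30\varepsilon(\|v-a\|+2\delta)+7\delta .$$

Since $\|x_i-a\|\le2\delta<d$, we have $\xi_i=\zeta_i+\nu_i$ with $\zeta_i\in D\Phi(x_i)$ and $\nu_i\in\partial\psi(x_i)$. Using (3), we get for all $v\in V$

$$\sum\lambda_i\langle\zeta_i,v-x_i\rangle+\psi(v)-\sum\lambda_i\psi(x_i)\ \ge\ \sum\lambda_i\langle\xi_i,v-x_i\rangle\ \ge\ -30\varepsilon\|v-a\|-(60\varepsilon+8)\delta. \tag{15}$$

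Now direct the pairs $(V,\delta)$ by letting $V$ increase and $\delta$ decrease to $0$. Along a subnet $a\to u\in A$, so that $x_i\to u$. By (D1) we may also assume that the weights converge and that each $\zeta_i$ converges weak\* to an element of $D\Phi(u)$. We keep the same letters for the limits. By (2), $\sum\lambda_i\psi(x_i)\to\mu-\Phi(u)$. Thus (15) yields

$$\Big\langle\sum\lambda_i\zeta_i,v-u\Big\rangle+\psi(v)-(\mu-\Phi(u))\ge-30\varepsilon\|v-u\|\qquad\forall v\in X .$$

For $v=u$ this gives $I(u)\ge\mu$, while $I(u)\le\mu$ because $u\in A$. So $I(u)=\mu$ and $u$ is $30\varepsilon$-critical of order $k$. The last assertion of the theorem follows from Proposition 1.2. □

**3.2. THEOREM (Mountain Pass Theorem).** — *Assume (H) and (PS)$_1$. Suppose that $I(0)=0$, that $I\ge\alpha>0$ on $\partial B_\rho$, and that $I(e)\le0$ for some $e$ with $\|e\|>\rho$. Let*

$$c=\inf\Big\{\sup_{[0,1]}I\circ f:\ f\in C([0,1],X),\ f(0)=0,\ f(1)=e\Big\}.$$

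*Then $\alpha\le c<\infty$, and there exist $u$ with $I(u)=c$, functionals $\zeta_0,\zeta_1\in D\Phi(u)$ and $\lambda\in[0,1]$ such that*

$$\langle(1-\lambda)\zeta_0+\lambda\zeta_1,\,v-u\rangle+\psi(v)-\psi(u)\ge0\qquad\forall v\in X.$$

*Proof.* — Each path meets $\partial B_\rho$, so $c\ge\alpha$. By convexity $\psi$ is bounded above on the segment $[0,e]$, so $c<\infty$. Apply Theorem 3.1 with $k=1$ and $B=\{0,e\}$. □

Let now $X=X_1\oplus X_2$, with $\dim X_1<\infty$ and $X_2$ closed. We consider two configurations.

**(L1)** $Q=(\overline B_R\cap X_1)\oplus\{se:0\le s\le R\}$ and $S=\partial B_\rho\cap X_2$, where $e\in X_2$, $\|e\|=1$ and $R>\rho>0$. Here $k=\dim X_1+1$.

**(L2)** $Q=\overline B_\rho\cap X_1$ and $S=X_2$. Here $k=\dim X_1\ge1$.

The mountain pass configuration is (L1) with $X_1=\{0\}$. Let $\partial Q$ be the relative boundary of $Q$, and let $\Gamma_Q$ be the set of $f\in C(Q,X)$ equal to the identity on $\partial Q$. This is a $k$-dimensional family with boundary $\partial Q$. By Brouwer's degree, $f(Q)\cap S\ne\emptyset$ for each $f\in\Gamma_Q$ (see [21], or the proofs of Theorems 3.4 and 3.5 in [25]).

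**3.3. THEOREM (Linking and Saddle Point Theorem).** — *Let $Q$, $S$, $k$ be as in (L1) or (L2). Assume (H), (PS)$_k$ and $\sup_{\partial Q}I<\inf_SI$. Then $c=\inf_{\Gamma_Q}\Pi$ is finite, $c\ge\inf_SI$, and $I$ has a critical point of order $k$ at level $c$.*

*Proof.* — The intersection property gives $c\ge\inf_SI$. The function $\psi$ is bounded above on $\partial Q$, hence on its convex hull $Q$. So $c<\infty$, and Theorem 3.1 applies. □

We now drop hypothesis (H). For a family $\Gamma$ define the *relaxed minimax value*

$$\tilde c=\inf\{a\in\mathbb R:\ \text{for every }\eta>0\text{ some }f\in\Gamma\text{ has its image in }N_\eta(I_a)\}.$$

One always has $\tilde c\le\inf_\Gamma\Pi$, with equality if $I$ is uniformly continuous.

**3.4. THEOREM.** — *Suppose that $X$ has an equivalent uniformly smooth norm, and let $I:X\to(-\infty,+\infty]$ be proper and l.s.c. Let $\Gamma$ be a $k$-dimensional family, or odd family, with boundary $B$. Suppose that $\tilde c$ is finite and $\sup_BI<\tilde c$. Then for every $\delta>0$ there is a $(k,\delta)$-cluster of Fréchet subgradients $\xi_i\in\partial_FI(x_i)$ at level $\tilde c$ such that*

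$$\|\lambda_0\xi_0+\dots+\lambda_k\xi_k\|\le\delta .$$

*Proof.* — The assertion does not change under equivalent renorming, so we may assume that the norm is uniformly smooth. Then $X$ is reflexive and $\partial_F$ has property (S).

Suppose first that $I\ge0$. We may assume $\delta\le1$ and $\sup_BI\le\tilde c-\delta$. In Section 2 take

$$c=\tilde c,\qquad r=\delta/200,\qquad E=X,\qquad\theta=\|\cdot\|^2,\qquad p=\tfrac\delta2\|\cdot\| .$$

By the definition of $\tilde c$, we can fix $M\ge8(c+1)/\delta^2$ so large that no member of $\Gamma$ has its image within distance $\sqrt{2c/M}$ of $I_{c-r/2}$. By the same definition, some $f\in\Gamma$ has its image within distance $\sqrt{r/(2M)}$ of $I_{c+r}$.

Apply Proposition 2.3, or Corollary 2.4, to $f$. In alternative ii) the mapping $h$ vanishes on $f^{-1}(B)$, so $f+h\in\Gamma$. This contradicts the choice of $M$. Hence i) holds, and it is the desired conclusion.

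In general, apply the first part to $e^I$, whose relaxed minimax value is $e^{\tilde c}$. For each $\delta'>0$ we get a $(k,\delta')$-cluster $(x_i,\xi_i',\lambda_i')$ of $e^I$ with resultant of norm at most $\delta'$. Put

$$L=\sum\lambda_i'e^{I(x_i)},\qquad\xi_i=e^{-I(x_i)}\xi_i',\qquad\lambda_i=\lambda_i'e^{I(x_i)}/L .$$

Taking logarithms in the definition of $\partial_F$ shows that $\xi_i\in\partial_FI(x_i)$. Moreover,

$$|L-e^{\tilde c}|\le\delta',\qquad\lambda_i\xi_i=\lambda_i'\xi_i'/L,\qquad I(x_i)\le\log(e^{\tilde c}+\delta').$$

By convexity of $t\log t$ we also have $\sum\lambda_iI(x_i)\ge\log L$. So for small $\delta'$ the data $(x_i,\xi_i,\lambda_i)$, with the same centre, form the required cluster. □

**3.5. COROLLARY.** — *Let $X$ and $I$ be as in Theorem 3.4, and let $Q$, $S$, $k$ be as in (L1) or (L2). Suppose that $\sup_QI<\infty$, that $\sup_{\partial Q}I<\alpha$, and that $S$ has positive distance from $I_a$ for every $a<\alpha$. Then the relaxed minimax value of $\Gamma_Q$ lies in $[\alpha,\sup_QI]$, and the conclusion of Theorem 3.4 holds.*

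*Proof.* — The identity belongs to $\Gamma_Q$, which gives the upper bound. If $a<\alpha$, then $N_\eta(I_a)$ misses $S$ for small $\eta$, so it contains no set $f(Q)$ with $f\in\Gamma_Q$. Hence $\tilde c\ge\alpha$. □

The condition on $S$ holds if $I\ge\alpha$ on some $N_\eta(S)$. If $S$ is compact, it is enough that $I\ge\alpha$ on $S$.

**3.6. REMARK.** — The subgradients in a cluster may be large, and (3) controls the effect of this. For a Lipschitz vector field $Y:X\to X$, the clusters of Theorem 3.4 satisfy

$$\Big|\sum\lambda_i\langle\xi_i,Y(x_i)\rangle\Big|\le\delta\big(\|Y(z)\|+\operatorname{Lip}Y\big).$$

Suppose for instance that $I=\Phi+\psi$, where $\Phi\in C^1$ and $\psi$ is any l.s.c. function which is constant along the flow lines of $Y$. Then $\langle\xi_i,Y(x_i)\rangle=\langle\Phi'(x_i),Y(x_i)\rangle$. So $\langle\Phi'(u),Y(u)\rangle=0$ at every accumulation point $u$ of the centres as $\delta\to0$.

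**3.7. EXAMPLES.** — a) *The number $k+1$ is optimal.* Let $a_0,\dots,a_k$ be the vertices of a simplex in $X=\mathbb R^k$ which contains $0$ in its interior, and let

$$I(u)=\Phi(u)=\min_i\langle a_i,u\rangle .$$

Then $I(0)=0$ and $I(u)\le-\kappa|u|$ for some $\kappa>0$. The hypotheses of Theorem 3.3 and Corollary 3.5 hold for (L2) with $X_2=\{0\}$, and $c=\tilde c=0$. Each Fréchet subgradient of $I$, and hence each approximate one, is one of the $a_i$. A convex combination of only $k$ of them lies on the boundary of the simplex, so it stays away from $0$. For Theorem 3.2 the function $\min\{|u|,2-|u|\}$ on $\mathbb R$ serves the same purpose.

b) *One point does not suffice in Theorem 3.4.* On $\mathbb R$ let $I(u)=+\infty$ for $u<0$, $I(u)=u$ for $0\le u<1$, and $I(u)=u-1$ for $u\ge1$. Corollary 3.5 applies with $Q=[0,1]$ and $S=\{\pm\frac12\}$, and $\tilde c=1$. Near every point with $0<I(u)<\infty$ the function is affine with slope $1$. So there is no Palais–Smale sequence at a positive level. The clusters are given, for small $\eta>0$, by

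$$x_0=1-\eta,\quad\xi_0=1,\qquad x_1=z=1,\quad\xi_1=-1/\eta,\qquad\lambda_1=\eta\lambda_0 .$$

## 4. EVEN FUNCTIONS

Let $A$ be a compact symmetric set with $0\notin A$. Its genus $\gamma(A)$ is the least $n\ge0$ for which there is an odd continuous mapping $A\to\mathbb R^n\setminus\{0\}$. Only the empty set has genus $0$, and finite sets have genus at most $1$.

**4.1. THEOREM.** — *Assume (H), with $\Phi$ and $\psi$ even, $D\Phi(-u)=-D\Phi(u)$ and $I(0)=0$. Suppose that*

*i) $I\ge\alpha>0$ on $\partial B_\rho\cap X_1$, where $X_1$ is a closed subspace of finite codimension $m$;*

*ii) $I\le0$ on $\partial B_R\cap X_2$, where $R>\rho$ and $X_2$ is a subspace of finite dimension $k>m$.*

*If (PS)$_k$ holds, then $I$ has at least $k-m$ distinct pairs $\pm u$ of critical points of order $k$ with $I(u)\ge\alpha$.*

*Proof.* — We use a variant of the minimax classes in [21]. Let $Q=\overline B_R\cap X_2$ and $B=\partial Q\cup\{0\}$. For $m<j\le k$ let $\Gamma_j$ consist of all odd continuous mappings $f:Z\to X$ such that $Z$ is the zero set of an odd continuous $\varphi:Q\to\mathbb R^{k-j}$ and $f$ is the identity on $Z\cap\partial Q$.

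Each $\Gamma_j$ is an odd $k$-dimensional family with boundary $B$, and $\Gamma_{j+1}\subset\Gamma_j$. Put $c_j=\inf_{\Gamma_j}\Pi$. The identity of $Q$ belongs to $\Gamma_k$, so $c_k<\infty$ by ii) and the convexity of $\psi$.

Let $f\in\Gamma_j$. By Dugundji's extension theorem, followed by passage to the odd part, $f$ extends to an odd continuous $\hat f:Q\to X$ equal to the identity on $\partial Q$. The set $O=\{t\in Q:\|\hat f(t)\|<\rho\}$ is a bounded, open, symmetric neighbourhood of $0$ in $X_2$. Let $\pi:X\to X/X_1$ be the quotient mapping. The odd mapping $(\pi\hat f,\varphi)$ takes values in a space of dimension $m+k-j<k$. By the Borsuk–Ulam theorem it vanishes at some $t\in\partial O$. Then $t\in Z$ and $f(t)\in\partial B_\rho\cap X_1$. Consequently

$$\alpha\le c_{m+1}\le\dots\le c_k<\infty .$$

Suppose that $c_j=c_{j+n}=c$, where $n\ge0$. The set $K^k_c$ is compact and symmetric and does not contain $0$. We show that $\gamma(K^k_c)\ge n+1$. If not, there is an odd continuous $\sigma:X\to\mathbb R^n$ with no zero on $K^k_c$.

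Given $\varepsilon>0$, choose $f\in\Gamma_{j+n}$ with $\Pi(f)\le c+\varepsilon^2$. The restriction of $f$ to the zero set of $(\varphi,\sigma\hat f):Q\to\mathbb R^{k-j}$ belongs to $\Gamma_j$, and its image lies in $\sigma^{-1}(0)$. Theorem 3.1 gives a $30\varepsilon$-critical point $u_\varepsilon$ of order $k$ with

$$c\le I(u_\varepsilon)\le c+\varepsilon^2,\qquad d(u_\varepsilon,\sigma^{-1}(0))\le\varepsilon .$$

Let $\varepsilon\to0$. By (PS)$_k$ and Proposition 1.2 we obtain a point of $K^k_c\cap\sigma^{-1}(0)$, a contradiction.

Thus every $K^k_{c_j}$ is nonempty. If two of the numbers $c_j$ coincide, the corresponding set is infinite. □

## 5. AN APPLICATION

Let $\Omega\subset\mathbb R^N$ be a bounded domain and let $2m>N$. In $X=H^m_0(\Omega)$ we use the inner product $(u,v)=\int_\Omega\nabla^mu\cdot\nabla^mv\,dx$. For $a\in\overline\Omega$ define $G_a\in X$ by $(G_a,v)=v(a)$. Since $X$ embeds in a Hölder space, $G_a$ depends continuously on $a$.

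Let $\mathbb K\subset X$ be closed, convex and symmetric. Put

$$I(u)=\tfrac12\|u\|^2-\|u\|_\infty\ \text{ for }u\in\mathbb K,\qquad I(u)=+\infty\ \text{ otherwise}.$$

Let $c_n$ be the infimum of $\Pi(f)$ over all odd continuous $f:S^{n-1}\to X$. Clarke's gradient leads here to a variational inequality whose load is a general measure on the set where $|u|$ is largest. We show that $n$ point loads suffice at the level $c_n$.

**5.1. THEOREM.** — *Let $n\ge1$ and suppose that $\mathbb K$ contains $n$ linearly independent functions. Then $-\infty<c_n<0$. Moreover, there are $u\in\mathbb K$ with $I(u)=c_n$, points $a_1,\dots,a_n\in\Omega$ with $|u(a_i)|=\|u\|_\infty$, and weights $(\lambda_1,\dots,\lambda_n)\in\Delta_{n-1}$ such that*

$$\int_\Omega\nabla^mu\cdot\nabla^m(v-u)\,dx\ \ge\ \sum_{i=1}^n\lambda_i\operatorname{sgn}u(a_i)\,\big(v(a_i)-u(a_i)\big)\qquad\forall v\in\mathbb K .$$

*Proof.* — Since $\|u\|_\infty\le C\|u\|$, the function $I$ is bounded below. A small sphere in a suitable $n$-dimensional subspace lies in $\mathbb K$, and $I$ has a negative maximum on it. Hence $-\infty<c_n<0$.

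Let $\psi$ be the indicator function of $\mathbb K$ and

$$\Phi(u)=\min\{\tfrac12\|u\|^2-\sigma u(a):\ a\in\overline\Omega,\ \sigma=\pm1\}.$$

By Example 1.1 c), hypothesis (H) holds with the odd mapping

$$D\Phi(u)=\{u-\sigma G_a:\ \sigma u(a)=\|u\|_\infty\}.$$

We verify (PS)$_{n-1}$. If $u$ is $\varepsilon$-critical of order $n-1$, then

$$(u-w,v-u)\ge-\varepsilon\|v-u\|\qquad\forall v\in\mathbb K,$$

where $w=\sum\lambda_i\sigma_iG_{a_i}$ lies in a fixed compact set. Let $P$ be the metric projection onto $\mathbb K$. Taking $v=Pw$ and adding the inequality $(Pw-w,u-Pw)\ge0$, we get $\|u-Pw\|\le\varepsilon$. Since $P$ is continuous, (PS)$_{n-1}$ follows.

Now apply Theorem 3.1 with $k=n-1$ and $B=\emptyset$. The critical point is nonzero because $c_n<0$. Hence $a_i\in\Omega$ and $\sigma_i=\operatorname{sgn}u(a_i)$. □

For $\mathbb K=X$ the numbers $c_n$ are determined by the higher variational constants of the embedding $H^m_0\subset L^\infty$. These are

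$$\beta_n=\sup_f\ \min_{t\in S^{n-1}}\|f(t)\|_\infty ,$$

where $f$ runs over the odd continuous mappings of $S^{n-1}$ into the unit sphere of $X$.

**5.2. COROLLARY.** — *For each $n\ge1$ there is a nonzero $u\in H^m_0(\Omega)$ such that $\|u\|_\infty=\beta_n\|u\|$ and*

$$(-\Delta)^mu=\sum_{i=1}^n\lambda_i\operatorname{sgn}u(a_i)\,\delta_{a_i}\quad\text{in }\Omega,$$

*where $(\lambda_1,\dots,\lambda_n)\in\Delta_{n-1}$ and $|u(a_i)|=\|u\|_\infty$ for all $i$.*

*Proof.* — Let $\mathbb K=X$. If $f$ is admissible in the definition of $\beta_n$ and $\beta=\min_t\|f(t)\|_\infty$, then $\Pi(\beta f)\le-\beta^2/2$. Conversely, $I(u)\ge-\frac12(\|u\|_\infty/\|u\|)^2$ for $u\ne0$. An odd mapping $f$ with $\Pi(f)<0$ omits $0$, and normalizing it shows that $\Pi(f)\ge-\beta_n^2/2$. Hence $c_n=-\beta_n^2/2$.

The function $u$ of Theorem 5.1 solves the stated equation. Testing the equation with $u$ gives $\|u\|^2=\|u\|_\infty$, so $I(u)=-\|u\|^2/2$. Therefore $\|u\|=\beta_n$ and $\|u\|_\infty=\beta_n\|u\|$. □
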